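# Convex Multi-Task Feature Learning by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Summary.** Argyriou, Evgeniou and Pontil proved that learning a few orthogonal features shared by several tasks, a non-convex problem, is equivalent to a convex one. We give a simpler proof of their theorem, including both maps between optimal solutions. A single completed square expresses the difference of the two objectives as a sum of two nonnegative terms, and both directions of the equivalence can be read off this formula. The same square shows that the reformulated problem is convex and that the associated alternating algorithm converges. For the latter it gives an explicit linear rate, valid for every convex loss.

**Key words:** Alternating Minimization, Convex Reformulation, Multi-Task Learning, Regularization, Trace Norm.

## 1 Introduction

We consider the problem of learning a small set of features that serves several supervised tasks at once. In the method of Argyriou, Evgeniou and Pontil [1, 2], the features are the columns of an orthogonal matrix, and the task coefficients are penalized by a squared $(2,1)$-norm. This problem is not convex. The main theorem of [2] states that it is equivalent to a convex problem in which a positive semidefinite matrix encodes the features, and it converts the solutions of either problem into solutions of the other.

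The shortest complete proof known to us is the original one. It first solves an auxiliary minimization over the simplex. It then makes two trace computations with a diagonalized pseudoinverse, one for each direction, and each direction needs its own argument about zero eigenvalues and ranges. Convexity of the new problem and convergence of the algorithm that solves it are proved by further, separate arguments.

Our approach is to complete a square around a matrix obtained by rescaling all rows of the coefficient matrix to the same length. The resulting quadratic term depends on the eigenvalues of the semidefinite variable only through their sum, so nothing remains to be minimized. This gives:

- one identity that proves both directions of the equivalence, with no auxiliary optimization problem and no separate treatment of zero eigenvalues;
- convexity of the reformulated problem in a few lines;
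- an elementary convergence proof for the alternating algorithm, with explicit rates.

Section 2 states the problem. Section 3 contains the whole proof of the main theorem and of convexity. Section 4 treats the algorithm, with proofs in the appendices, and Section 5 compares our arguments with earlier work. Theorems 1–3 and Proposition 1 are numbered like their counterparts in [2].

## 2 Sparse Multi-Task Representations

We first fix notation and then recall the model of [2].

### 2.1 Notation

The symbols $\mathbf O^d$, $\mathbf S^d_+$ and $\mathbf S^d_{++}$ stand for the real $d\times d$ orthogonal, symmetric positive semidefinite and symmetric positive definite matrices. For matrices of equal size, $\langle X,Y\rangle:=\operatorname{trace}(X^\top Y)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

For $A\in\mathbb R^{d\times T}$ with rows $a^1,\dots,a^d$, put
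$$\|A\|_{2,1}:=\sum_{i=1}^d\|a^i\|_2,\qquad \mu_i(A):=\frac{\|a^i\|_2}{\|A\|_{2,1}},$$
with the convention $\mu_i(0):=1/d$. The entries of the vector $\mu(A)$ are nonnegative and sum to one.

For $D\in\mathbf S^d_+$ and any matrix $X$ with $d$ rows, put
$$Q_D(X):=\langle X,D^+X\rangle,$$
where $D^+$ is the pseudoinverse. We use only its property $DD^+D=D$.

### 2.2 Problem Formulation

Each task $t=1,\dots,T$ has examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$, $i=1,\dots,m$. The loss $L:\mathbb R\times\mathbb R\to\mathbb R_+$ is convex in its second argument. The empirical error of a matrix $W\in\mathbb R^{d\times T}$ with columns $w_t$ is
$$F(W):=\sum_{t=1}^T\sum_{i=1}^m L(y_{ti},\langle w_t,x_{ti}\rangle).$$
This function is nonnegative, finite and convex, and hence continuous. Given $\gamma>0$, the feature learning problem is
$$\min\left\{\mathcal E(A,U):=F(UA)+\gamma\|A\|_{2,1}^2\;:\;A\in\mathbb R^{d\times T},\ U\in\mathbf O^d\right\}.\tag{1}$$
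The columns of $U$ are the features, and a zero row of $A$ marks a feature that no task uses. In [2] it is assumed that $A=0$ is not optimal. Our convention for $\mu(0)$ covers that case too.

## 3 The Equivalent Convex Problem

Define
$$\mathcal R(W,D):=F(W)+\gamma Q_D(W)=F(W)+\gamma\sum_{t=1}^T\langle w_t,D^+w_t\rangle .$$
The main theorem of [2] reads as follows.

**Theorem 1.** *Problem (1) and the problem*
$$\min\left\{\mathcal R(W,D):W\in\mathbb R^{d\times T},\ D\in\mathbf S^d_+,\ \operatorname{trace}D\le1,\ \operatorname{range}(W)\subseteq\operatorname{range}(D)\right\}\tag{2}$$
*attain the same minimal value. If $(\hat A,\hat U)$ solves (1), then*
$$\big(\hat U\hat A,\ \hat U\operatorname{Diag}(\mu(\hat A))\,\hat U^\top\big)$$
*solves (2). If $(\hat W,\hat D)$ solves (2) and the columns of $\hat U$ are any orthonormal eigenbasis of $\hat D$, then $(\hat U^\top\hat W,\hat U)$ solves (1).*

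The proof uses the familiar expansion of a square.

**Lemma 1.** *If $D\in\mathbf S^d_+$ and $\operatorname{range}(W)\subseteq\operatorname{range}(D)$, then for every $Z$ of the same size as $W$,*
$$Q_D(W)-2\langle Z,W\rangle+\langle Z,DZ\rangle=Q_D(W-DZ)\ge0.\tag{3}$$

*Proof.* Write $W=DY$. Since $DD^+D=D$, both sides equal $\langle Y-Z,D(Y-Z)\rangle$. □

*Proof of Theorem 1.* Fix $(A,U)$ and put $W=UA$, $s=\|A\|_{2,1}$ and $\mu=\mu(A)$. Rescale every row of $A$ to length $s$, choosing any direction for a zero row. The resulting matrix $B$ satisfies $A=\operatorname{Diag}(\mu)B$. Let $Z=UB$. For every $D$ of the form $U\operatorname{Diag}(\lambda)U^\top$,
$$\langle Z,W\rangle=\sum_i\mu_is^2=s^2,\qquad \langle Z,DZ\rangle=\sum_i\lambda_is^2=s^2\operatorname{trace}D.$$
Whenever such a pair $(W,D)$ is feasible for (2), equation (3) therefore gives
$$\boxed{\ \mathcal R(W,D)-\mathcal E(A,U)=\gamma s^2(1-\operatorname{trace}D)+\gamma Q_D(W-DZ)\ \ge\ 0.\ }\tag{4}$$

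Thus $\mathcal E(U^\top W,U)\le\mathcal R(W,D)$ for every feasible $(W,D)$ and every orthonormal eigenbasis $U$ of $D$. In the other direction, given $(A,U)$, take $\lambda=\mu$. Then $\operatorname{trace}D=1$ and $W=DZ$, so $(W,D)$ is feasible and the difference (4) is zero.

Neither of the two maps in the theorem increases the objective. Hence the infima agree, and both maps send minimizers to minimizers. A minimizer of (1) exists because $\mathcal E$ is continuous, $\mathcal E(A,U)\ge\gamma\|A\|_{2,1}^2$, and $\mathbf O^d$ is compact. □

Letting $Z$ vary in (3) gives convexity.

**Proposition 1.** *The function $\mathcal R$, extended by $+\infty$ outside the feasible set of (2), is convex and lower semicontinuous. In particular, (2) is a convex problem.*

*Proof.* For $D\in\mathbf S^d_+$ we have
$$\sup_Z\big\{2\langle Z,W\rangle-\langle Z,DZ\rangle\big\}=\begin{cases}Q_D(W)&\text{if }\operatorname{range}(W)\subseteq\operatorname{range}(D),\\+\infty&\text{otherwise.}\end{cases}\tag{5}$$
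The first case follows from (3), with equality when $DZ=W$. In the second case there is a vector $v$ with $Dv=0$ and $W^\top v\neq0$, and we take $Z=c\,vv^\top W$ with $c\to+\infty$. The left side of (5) is a supremum of linear functions of $(W,D)$. Adding $F$ to $\gamma$ times this function and restricting to the closed convex set $\{D\in\mathbf S^d_+:\operatorname{trace}D\le1\}$ preserves convexity and lower semicontinuity. □

The matrix $U$ stays fixed throughout (4). Taking $U=I$ therefore also proves the variable selection result [2, Corollary 2]: problem (1) with $U=I$ is equivalent to problem (2) with diagonal $D$.

## 4 The Alternating Algorithm

Problem (2) is solved in [2] through a perturbation. For $\varepsilon>0$ and $D$ in the set $\mathcal D:=\{D\in\mathbf S^d_{++}:\operatorname{trace}D\le1\}$, let
$$\mathcal R_\varepsilon(W,D):=\mathcal R(W,D)+\gamma\varepsilon\operatorname{trace}(D^{-1}).$$
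For fixed $W$, this is minimized over $\mathcal D$ by
$$D_\varepsilon(W):=\frac{(WW^\top+\varepsilon I)^{1/2}}{\operatorname{trace}\big((WW^\top+\varepsilon I)^{1/2}\big)}.\tag{6}$$
Appendix A derives this formula of [2] from Lemma 1. The algorithm starts at $D^{(0)}=I/d$ and computes, for $n\ge1$,
$$W^{(n)}=\operatorname*{argmin}_W\ \mathcal R_\varepsilon(W,D^{(n-1)}),\qquad D^{(n)}=D_\varepsilon(W^{(n)}).$$
The first step is well defined, since it minimizes a finite convex function plus a positive definite quadratic form.

The next two statements are the convergence theorems of [2], with quantitative bounds added. Their proofs are in Appendix B.

**Theorem 2.** *For each $\varepsilon>0$, the function $\mathcal R_\varepsilon$ has a unique minimizer $(W_*,D_*)$ on $\mathbb R^{d\times T}\times\mathcal D$, and the iterates converge to it. More precisely, let*
$$\kappa:=1+\frac{\|W_*\|_{\rm op}^2}{\varepsilon},\qquad\delta_n:=\mathcal R_\varepsilon(W^{(n)},D^{(n)})-\mathcal R_\varepsilon(W_*,D_*).$$
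*Then, for all $n\ge1$,*
$$\delta_{n+1}\le\Big(1-\frac1{4\kappa}\Big)\delta_n,\qquad\|W^{(n)}-W_*\|_F^2\le\frac{\kappa\delta_n}{\gamma},\qquad\|D^{(n)}-D_*\|_F^2\le\frac{\delta_n}{\gamma\varepsilon}.$$

**Theorem 3.** *Let $r$ be the minimal value of (2). Let $\varepsilon_\ell>0$ tend to zero, and let $(W_\ell,D_\ell)$ minimize $\mathcal R_{\varepsilon_\ell}$. Whenever $\varepsilon_\ell\le1$,*
$$\mathcal R(W_\ell,D_\ell)\le r+\sqrt{\varepsilon_\ell}\,\big(F(0)+\gamma d^2\big).$$
*Every limit point of the sequence $(W_\ell,D_\ell)$ solves (2).*

Neither theorem requires the loss to be differentiable or strictly convex, so both apply to the hinge loss.

## 5 Discussion

We have derived the equivalence theorem of [2], and the convexity and convergence results that accompany it, from one expansion of a square. The model, the algorithm and the qualitative statements are due to Argyriou, Evgeniou and Pontil [1, 2].

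Their proof of Theorem 1 is already elementary, and the Cauchy–Schwarz inequality behind it also rests on the nonnegativity of a square. The saving comes from completing that square directly in the matrix variables. Formula (4) never divides by an eigenvalue, so singular $D$ needs no separate argument. It serves both directions, and the relation $W=DZ$ supplies the range constraint and the vanishing of the remainder together. Another known route is to identify both partially minimized regularizers with the squared trace norm of $W$. That route needs two variational formulas, and further information about their minimizers to recover the maps between solutions.

The saving is larger for Theorem 2. Its proof in [2] uses a theorem on convex spectral functions, convexity of a regularization problem's value in its kernel, continuity of the matrix square root, and a subsequence argument. None of these is needed here. Ciliberto et al. [7] extend the convergence results to general convex penalties, relying on general theorems about block coordinate methods. A substitution of the form $W=DY$ also appears in their work.

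Our tools are classical. Lemma 1 and formula (5) are the standard computation of the conjugate of a semidefinite quadratic form [11, Section 12]. Convexity is proved in [2] by a similar supremum with an additional matrix variable, an idea credited there to observations of Hauser and Ying. Burke, Gao and Hoheisel [5, 6] develop this viewpoint and obtain variational formulas for the trace norm from it. The matrix $B$ is the usual subgradient of $\frac12\|\cdot\|_{2,1}^2$ at $A$; see [3] for norm duality and quadratic variational formulations. Our contribution is to combine these tools into the gap formulas (4) and (7) and the error bound of Lemma 2.

The last step in the proof of Theorem 2 compares an iterate with points on the segment towards the optimum. This device is due to Nesterov [10], and Mairal [9, Proposition 2.2] uses it to obtain a contraction factor of the same form for strongly convex objectives. Here Lemma 2 replaces the smoothness and strong convexity estimates. Beck [4] proves sublinear rates for alternating minimization and reweighted least squares. Kümmerle, Masak and Stöger [8] prove linear rates for reweighted least squares in linearly constrained trace norm minimization, with decreasing smoothing and under a null space property. Theorem 2 assumes nothing about the data, but it concerns a fixed $\varepsilon$, and its bound deteriorates as $\varepsilon\to0$.

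## A Proof That (6) Is Optimal

We repeat the computation that led to (4), after appending $d$ columns to $W$. With $X_W:=[\,W\ \ \sqrt\varepsilon I\,]$ we have
$$\mathcal R_\varepsilon(W,D)=F(W)+\gamma Q_D(X_W).$$
For $V\in\mathbb R^{d\times T}$, put
$$s_V:=\operatorname{trace}\big((VV^\top+\varepsilon I)^{1/2}\big),\qquad D_V:=D_\varepsilon(V),\qquad Z_V:=D_V^{-1}X_V.$$
Since $X_VX_V^\top=s_V^2D_V^2$, we have $Z_VZ_V^\top=s_V^2I$, and hence $\langle Z_V,DZ_V\rangle=s_V^2\operatorname{trace}D$. Lemma 1 now gives, for all $W$ and all $D\in\mathcal D$,
$$\mathcal R_\varepsilon(W,D)-h_V(W)=\gamma s_V^2(1-\operatorname{trace}D)+\gamma Q_D(X_W-DZ_V)\ge0,\tag{7}$$
where
$$h_V(W):=F(W)+\gamma\big(2\langle Z_V,X_W\rangle-s_V^2\big)$$
is convex in $W$. For $D=D_V$, equation (7) reads
$$\mathcal R_\varepsilon(W,D_V)=h_V(W)+\gamma Q_{D_V}(W-V).\tag{8}$$
Taking $V=W$ in (8) and (7) yields $\mathcal R_\varepsilon(W,D_W)=h_W(W)\le\mathcal R_\varepsilon(W,D)$ for all $D\in\mathcal D$. □

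## B Convergence of the Algorithm

By (7) and (8),
$$\mathcal S(W):=\min_{D\in\mathcal D}\mathcal R_\varepsilon(W,D)=h_W(W)=\max_Vh_V(W).\tag{9}$$
Thus $\mathcal S$ is finite and convex, and hence continuous. The eigenvalues of any $D\in\mathcal D$ lie in $(0,1]$, so
$$Q_D(X)\ge\|X\|_F^2.\tag{10}$$
In particular $\mathcal S(W)\ge\gamma\|W\|_F^2$, so $\mathcal S$ has a minimizer $W_*$. Write $D_*,Z_*,h_*$ for $D_V,Z_V,h_V$ at $V=W_*$, and define $\kappa$ as in Theorem 2. The pair $(W_*,D_*)$ minimizes $\mathcal R_\varepsilon$, with value $h_*(W_*)$.

**Lemma 2.** *For $W\in\mathbb R^{d\times T}$ and $D\in\mathcal D$, let $\Delta:=\mathcal R_\varepsilon(W,D)-\mathcal R_\varepsilon(W_*,D_*)$. Then*
$$\gamma Q_D(W-W_*)\le\kappa\Delta,\qquad\gamma Q_D(D-D_*)\le\Delta/\varepsilon.$$

*Proof.* For $\theta\in(0,1]$, optimality, equation (8) and convexity of $h_*$ give
$$\begin{aligned}h_*(W_*)&\le\mathcal R_\varepsilon\big(W_*+\theta(W-W_*),D_*\big)\\&\le(1-\theta)h_*(W_*)+\theta h_*(W)+\gamma\theta^2Q_{D_*}(W-W_*).\end{aligned}$$
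Subtract $(1-\theta)h_*(W_*)$, divide by $\theta$ and let $\theta\to0$ to obtain $h_*(W_*)\le h_*(W)$. By (7), it follows that $\gamma Q_D(M)\le\Delta$, where
$$M:=X_W-DZ_*=\big[\,W-DD_*^{-1}W_*\quad\sqrt\varepsilon\,(I-DD_*^{-1})\,\big].$$
Both errors are right multiples of $M$:
$$W-W_*=M\begin{pmatrix}I\\-W_*/\sqrt\varepsilon\end{pmatrix},\qquad D-D_*=M\begin{pmatrix}0\\-D_*/\sqrt\varepsilon\end{pmatrix}.$$
The first multiplier has squared operator norm $\kappa$, and the second has squared operator norm at most $1/\varepsilon$. Both claims follow from
$$Q_D(MK)=\|D^{-1/2}MK\|_F^2\le\|K\|_{\rm op}^2\,Q_D(M).\qquad\square$$

*Proof of Theorem 2.* Lemma 2 and (10) give uniqueness of the minimizer and the two distance bounds. For the contraction, let $V=W^{(n)}$, so that $D^{(n)}=D_V$. For $\theta\in[0,1]$, put $W_\theta=(1-\theta)V+\theta W_*$. Then
$$\begin{aligned}\mathcal S(W^{(n+1)})&\le\mathcal R_\varepsilon(W^{(n+1)},D_V)\le\mathcal R_\varepsilon(W_\theta,D_V)\\&=h_V(W_\theta)+\gamma\theta^2Q_{D_V}(V-W_*)\\&\le(1-\theta)\mathcal S(V)+\theta\mathcal S(W_*)+\theta^2\kappa\delta_n.\end{aligned}$$
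The equality is (8). The last inequality uses convexity of $h_V$, equation (9) and Lemma 2. Subtracting $\mathcal S(W_*)$ gives $\delta_{n+1}\le(1-\theta+\kappa\theta^2)\delta_n$. Now take $\theta=1/(2\kappa)$. □

*Proof of Theorem 3.* Let $(\hat W,\hat D)$ solve (2), suppose that $\eta:=\sqrt{\varepsilon_\ell}\le1$, and set
$$(W',D'):=(1-\eta)(\hat W,\hat D)+\eta\,(0,I/d).$$
Then $D'\in\mathcal D$. Its eigenvalues are at least $\eta/d$, so $\operatorname{trace}((D')^{-1})\le d^2/\eta$. By Proposition 1,
$$\mathcal R(W_\ell,D_\ell)\le\mathcal R_{\varepsilon_\ell}(W_\ell,D_\ell)\le\mathcal R_{\varepsilon_\ell}(W',D')\le(1-\eta)r+\eta F(0)+\gamma\eta d^2.$$
Since $r\ge0$, this proves the bound. By the lower semicontinuity in Proposition 1, the extended objective is at most $r$ at every limit point. Such a point is therefore feasible and optimal for (2). □
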